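# Asymptotically Secure Computability With Hidden Functions of Inputs Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alice and Bob observe i.i.d. copies of a pair of finite random variables and communicate in order to compute deterministic functions of them. Other functions of the inputs must stay hidden, either from the users themselves or from an eavesdropper who sees only the communication. We prove that, in both settings, no algorithm decides asymptotically secure computability. This holds for every fixed bound of two or more on the number of messages, and also when there is no bound. From any Turing machine we construct an instance that has a perfectly secure two-message block protocol if the machine halts, and that otherwise leaks at a positive rate under every reliable protocol. Consequently, neither problem has a single-letter characterization with computable cardinality bounds, and the minimum leakage rate cannot be computed to within any additive constant. In contrast, for independent inputs and a fixed number of messages, asymptotic and perfect security are equivalent. We also determine the minimum leakage to the eavesdropper when one user's input and output determine the secret.

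## I. Introduction

In two-user secure computation, the users want the value of a function of their joint data and wish to disclose as little else as possible. Often only some attributes of the data are sensitive. Kurri and Prabhakaran [1] modelled this by requiring that specified *functions* of the inputs remain hidden, from the users or from an eavesdropper. For privacy against the users in the distribution-free setting, they characterized the securely computable functions. We study the same question when the inputs are i.i.d. with a known distribution.

When the entire inputs are sensitive, Beaver [2] and Kushilevitz [3] found the securely computable deterministic functions. Data et al. [4] showed that coding over long blocks does not then enlarge what is feasible in a given number of rounds. For hidden functions, this equivalence of asymptotic and perfect security is known for a single message [1, Theorem 2]. The interactive case was left open [1, Remark 2].

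For privacy against an eavesdropper, Tyagi, Narayan and Gupta [5] gave an entropy criterion when the hidden function is the one being computed. Tyagi [6] posed the problem for general functions and treated several classes. Gohari, Yassaee and Aref [7] gave a general sufficient condition.

Undecidability is known for network coding [8], [9], and uncomputability has recently been shown for Gaussian network capacity [10] and quantum capacity [11]. Like [11], we start from the theorem of Bowen, Chapman, Lubotzky and Vidick on subgroup tests [12], [13]. The main task here is to force an arbitrary protocol on a classical two-terminal memoryless source to describe permutations that pass such a test.

We prove the following.

- With privacy against the users, asymptotically secure computability is undecidable as soon as two messages are allowed (Theorem 1 and Corollary 1). This holds even if only Bob computes and his secret has four bits. Thus the equivalence in [1, Theorem 2] fails with one more message, and no computable criterion can replace it.
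- For independent inputs, the equivalence holds for every fixed number of messages (Theorem 3).
- With privacy against an eavesdropper, the general problem of [6] is undecidable already for two users (Theorem 4). The functions are deterministic, communication is free, and the eavesdropper has no side information.
- If Alice's input and output determine the secret, the minimum leakage to the eavesdropper has a single-letter formula (Theorem 5). In our undecidable instances she knows all but four bits of the secret.

## II. Privacy Against Users Themselves

### A. Interactive Setting With Input Distribution

Alice has $X^n$ and Bob has $Y^n$, where the pairs $(X_i,Y_i)$ are i.i.d. with distribution $p_{XY}$ on a finite set. They send messages in turn, using private randomness, and either user may start. Let $M$ be the transcript. Alice estimates $F_1^n$ and Bob estimates $F_2^n$, where $F_{ki}=f_k(X_i,Y_i)$. Let $P_e$ be the probability that either estimate is wrong.

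The values $G_i=g(X_i,Y_i)$ are to be hidden from Alice, and $H_i=h(X_i,Y_i)$ from Bob. Put

$$
\ell_A=I(M;G^n|X^n,F_1^n),\qquad \ell_B=I(M;H^n|Y^n,F_2^n),\qquad \ell_F=H(F_2^n|M,Y^n).
$$

Logarithms are to base 2.

The tuple $(p_{XY},f_1,f_2,g,h)$ is *asymptotically securely computable with $r$ messages* if some sequence of protocols with at most $r$ messages has $P_e\to0$ and $\ell_A+\ell_B=o(n)$. The value $r=\infty$ means no restriction. By Fano's inequality, conditioning on the estimates instead of the true outputs, as in [1], gives the same notion.

The tuple is *perfectly securely computable at blocklength $n$* if some protocol has $P_e=\ell_A=\ell_B=0$. Perfect security in [1] is the case $n=1$. The *minimum leakage rate* $L_U$ is the infimum of $\limsup(\ell_A+\ell_B)/n$ over all protocol sequences with $P_e\to0$. Tuples given to algorithms have rational probabilities.

The following example shows why blocks can help. Correlation that is not sensitive in one letter can protect another letter.

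**Example 1.** Let $Q,T_0,T_1,C$ be independent uniform bits. Let $X=(Q,T_0,T_1)$ and $Y=(Q,C,(1-Q)T_C)$. Bob computes $QT_C$, and the secrets are $G=QC$ and $H=(QT_0,QT_1)$.

A letter with $Q=1$ asks for an oblivious transfer, and a letter with $Q=0$ supplies a random one. The users pair letters of the two kinds and run Beaver's two-message protocol [14] on each pair. Alice reveals her bits in the unpaired letters, whose expected number is $O(\sqrt n)$. This is asymptotically secure.

No one-letter protocol is perfectly secure. Given $Q=1$ and $M$, the inputs are independent, and privacy against Alice makes $C$ uniform. Correctness then forces $M$ to determine both $T_0$ and $T_1$ when $Q=1$, which violates privacy against Bob.

Our main theorem shows that there is no computable way to tell when such exchanges between letters suffice.

**Theorem 1.** *There is an algorithm that maps a Turing machine $\mathcal M$ to a rational $\gamma>0$ and a tuple $(p_{XY},f_1,f_2,g,h)$ with the following properties. The distribution is uniform on its support, $f_1$ is constant, $g$ is a four-bit function of $y$, and $h$ is a function of $x$. Moreover:*

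*(a) If $\mathcal M$ halts on the empty input, the tuple is perfectly securely computable at some blocklength, by one message from Bob followed by one from Alice.*

*(b) Otherwise, every protocol, with any blocklength $n$ and any number of messages, satisfies $\ell_A+\ell_B+\ell_F\ge\gamma n$.*

**Corollary 1.**

*(i) For each $r\in\{2,3,\dots,\infty\}$, asymptotically secure computability with $r$ messages is undecidable. In fact, the tuples for which it fails are not recursively enumerable.*

*(ii) For no constant $c$ does an algorithm compute $L_U$ to within $c$ for all tuples.*

*(iii) Among tuples that are perfectly securely computable at some blocklength, the least such blocklength has no computable upper bound.*

**Remark 1.** A single-letter characterization asserts that some distribution, on auxiliary alphabets of computable size, satisfies a computable finite list of non-strict inequalities between probabilities and entropies. By compactness and uniform continuity, the failure of such a condition can be certified on a fine enough grid. Part (i) therefore excludes every such characterization. It also excludes $k$-letter versions in which $k$ is computable from the tuple.

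### B. A Coding Problem With a Signed Distance

We first prove that an auxiliary problem is undecidable. Let $V_0\subseteq V$ be finite sets, and let $\Delta:\mathbb F_2^V\to\mathbb Z$ satisfy $\Delta(0)=0$. For $u\in(\mathbb F_2^V)^n$, write $\Delta(u)=\sum_{i=1}^n\Delta(u_i)$.

**Definition 1.** An *encoder* of length $n$ is a map $z:(\mathbb F_2^{V_0})^n\to(\mathbb F_2^V)^n$ that copies its argument into the $V_0$-coordinates. We call these the *systematic* coordinates. The *defect* of $z$ is

$$
\operatorname{def}(z)=\max_{U\in(\mathbb F_2^{V_0})^n}\ -\frac1n\,\mathbb E_\xi\,\Delta\big(z(\xi)+z(\xi+U)\big),
$$

where $\xi$ is uniform. Taking $U=0$ shows that the defect is nonnegative.

**Theorem 2.** *From $\mathcal M$ one can compute $V,V_0,\Delta$ with $|V_0|=4$, and a rational $\delta\in(0,1]$, such that:*

*(a) If $\mathcal M$ halts, some linear encoder $z$ satisfies $\Delta(z(U))=0$ for all $U$.*

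*(b) Otherwise, every encoder of every length has defect at least $\delta$.*

Let $\Omega_n=[n]\times\{0,1\}$. For $\omega=(i,c)$, write $\bar\omega=(i,1-c)$. Consider a free group with a distinguished generator $J$. An action $\sigma$ of this group on $\Omega_n$ is *admissible* if $\sigma(J)\omega=\bar\omega$ for all $\omega$. The support of a permutation is the set of points it moves. For a finite set $\mathcal D$ of pairs of group elements, put

$$
\operatorname{viol}(\sigma)=\sum_{(a,b)\in\mathcal D}|\operatorname{supp}\sigma(a)\cap\operatorname{supp}\sigma(b)|.
$$

**Claim 1.** *From $\mathcal M$ one can compute a finite set of generators including $J$, a set $\mathcal D$, and a rational $\lambda>0$, such that the following holds. If $\mathcal M$ halts, some admissible action has $\operatorname{viol}(\sigma)=0$. Otherwise, for every $n$, every admissible action on $\Omega_n$ has $\operatorname{viol}(\sigma)\ge\lambda n$.*

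The Appendix derives this claim from [12], [13].

We also use the Friedgut–Kalai–Naor (FKN) theorem [15], [16, Sec. 2.5]. It gives an absolute constant $C_0$ with the following property. If $\phi:\mathbb F_2^k\to\{\pm1\}$ has Fourier weight $\mu_1$ at degree one, then $\phi$ differs from some function $\pm(-1)^{\xi_j}$ on at most a fraction $C_0(1-\mu_1)$ of its inputs. Combining this theorem with negatively correlated inputs, as in Step 2 below, is an idea of Kalai [17].

*Proof of Theorem 2.* Let $\mathcal W$ be a finite set of reduced words, closed under prefixes, that contains the identity $e$, all generators and their inverses, and all words occurring in $\mathcal D$. Put

$$
V=\{0,1\}\times\{1,2\}\times\mathcal W,\qquad V_0=\{0,1\}\times\{1,2\}\times\{e\}.
$$

We write the coordinates of $u\in(\mathbb F_2^V)^n$ as $u_{s,a}(\omega)$, where $s\in\{1,2\}$, $a\in\mathcal W$ and $\omega\in\Omega_n$. The input bits of an encoder are indexed by pairs $(s,\omega)$.

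Let $q=|\mathcal W|-1$. Give the $2q$ pairs $(s,a)$ with $a\ne e$ the weights

$$
w_{s,a}=(q+1)^{2q}+(q+1)^k,
$$

using each $k\in\{0,\dots,2q-1\}$ once. Let $T_s=\sum_{a\neq e}w_{s,a}$. These weights have the following property.

$(\ast)$ *The only multiset of pairs with total weight $T_s$ is $\{(s,a):a\ne e\}$.*

Indeed, $T_s<(q+1)^{2q+1}$, so such a multiset has at most $q$ members. Its multiplicities are then the lowest $2q$ digits of $T_s$ in base $q+1$.

List all triples $(a_j,b_j,c_j)\in\mathcal W^3$ with $a_jb_j=c_j$, for $j=1,\dots,t$. Treating bits as integers, define

$$
\begin{aligned}
\Delta_1(u)&=\sum_\omega\sum_{s}\sum_{a\ne e}w_{s,a}\big(u_{s,a}(\omega)-u_{s,e}(\omega)\big),\\
\Delta_2(u)&=\sum_\omega\sum_{j=1}^t2^j\big(u_{1,c_j}(\omega)u_{2,b_j}(\omega)-u_{1,a_j}(\omega)u_{2,e}(\omega)\big),\\
\Delta_3(u)&=\sum_\omega\mathbf 1\{u_{1,J}(\omega)\ne u_{1,e}(\bar\omega)\}\\
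&\quad+\sum_\omega\sum_{(a,b)\in\mathcal D}\mathbf 1\{u_{1,a}(\omega)\ne u_{1,e}(\omega),\ u_{2,b}(\omega)\ne u_{2,e}(\omega)\}.
\end{aligned}
$$

The points $\omega$ and $\bar\omega$ belong to the same letter. So each $\Delta_k$ is a sum over letters of one fixed function that vanishes at zero. Set

$$
\Delta=\Lambda\Delta_1+\Delta_2-\Delta_3,
$$

where the positive integer $\Lambda$ is chosen below.

Let $\pi=(\pi_{s,a})$ be a family of permutations of $\Omega_n$ with $\pi_{s,e}=\mathrm{id}$. It defines a linear encoder

$$
z^\pi(U)_{s,a}(\omega)=U(s,\pi_{s,a}\omega).
$$

For every $U$,

$$
\Delta_1(z^\pi(U))=0,\qquad \Delta_2(z^\pi(U))=\sum_{\omega,\omega'}B(\omega,\omega')\,U(1,\omega)\,U(2,\omega'),\tag{1}
$$

where

$$
B(\omega,\omega')=\sum_{j=1}^t2^j\Big(\mathbf 1\{\omega=\pi_{1,c_j}\pi_{2,b_j}^{-1}\omega'\}-\mathbf 1\{\omega=\pi_{1,a_j}\omega'\}\Big).
$$

*Part (a).* Take an admissible $\sigma$ with $\operatorname{viol}(\sigma)=0$, and put $\pi_{s,a}=\sigma(a)$. Then $B=0$, because $\sigma$ is a homomorphism. The first sum in $\Delta_3(z^\pi(U))$ vanishes by admissibility. The second vanishes because, for $(a,b)\in\mathcal D$, each point is fixed by $\sigma(a)$ or by $\sigma(b)$. Hence $\Delta(z^\pi(U))=0$ for all $U$, whatever the value of $\Lambda$.

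*Part (b).* Let $z$ be any encoder, with length $n$ and defect $\epsilon$. Write $D(U)=z(\xi)+z(\xi+U)$, so that

$$
\mathbb E\,\Delta(D(U))\ge-\epsilon n\quad\text{for all }U.\tag{2}
$$

We construct an admissible action with $\operatorname{viol}(\sigma)=O(\epsilon n)$. All implied constants are computable from $\mathcal W$, $\mathcal D$ and $C_0$. In Steps 1 and 2 they do not depend on $\Lambda$. Note that changing one coordinate changes each $\Delta_k$ by $O(1)$.

*Step 1: Rounding to permutations.* Consider a non-systematic coordinate $v=(s,a,\omega)$. Choose the input bit $\nu(v)$ which, possibly complemented, best approximates the Boolean function $z_v$. Let $\eta_v$ be the error probability, and let $\eta=\frac1n\sum_v\eta_v$. For systematic coordinates, put $\nu(s,e,\omega)=(s,\omega)$.

Define $z^\nu(U)_v=U(\nu(v))$. In expectation, $D(U)$ and $z^\nu(U)$ differ in at most $2\eta n$ coordinates. By (2),

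$$
\Delta(z^\nu(U))\ge-\epsilon n-O(\Lambda\eta n)\quad\text{for all }U.\tag{3}
$$

The *load* of an input bit is the sum of $w_{s,a}$ over all non-systematic coordinates $(s,a,\omega)$ that $\nu$ sends to it. The *target* of the bit $(s,\omega)$ is $T_s$. The total load equals the total target.

Let $U$ be the indicator of the bits whose load is below target, and let $d$ be their total shortfall. Then $\Delta_1(z^\nu(U))=-d$. There are at most $d$ such bits, and each has at most $1+\max_sT_s$ preimages under $\nu$. So $z^\nu(U)$ has $O(d)$ nonzero coordinates, and

$$
\Delta(z^\nu(U))\le-\Lambda d+O(d).
$$

If $\Lambda$ is at least twice this last implied constant, then (3) gives $d=O((\epsilon+\eta)n)$.

The total excess load is also $d$, so at most $2d$ bits miss their target. Fix $(s,a)$ with $a\ne e$. By $(\ast)$, a bit $(s,\omega')$ that meets its target equals $\nu(s,a,\omega)$ for exactly one $\omega$. Extend this partial bijection $\omega\mapsto\omega'$ to a permutation $\pi_{s,a}$. Then $\nu(s,a,\omega)=(s,\pi_{s,a}\omega)$ for all but at most $2d$ points $\omega$. With $d_H$ denoting Hamming distance, we obtain

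$$
\mathbb E\,d_H\big(D(U),z^\pi(U)\big)=O((\epsilon+\eta)n)\quad\text{for all }U.\tag{4}
$$

*Step 2: The rounding error is small.* Let the bits of $U$ be independent, each equal to 1 with probability $3/4$. For a non-systematic $v$, let $\mu_k$ be the Fourier weight of $(-1)^{z_v}$ at degree $k$. Since $(-1/2)^k\ge-1/8$ for $k\ne1$,

$$
\Pr(D(U)_v=1)=\frac12-\frac12\sum_k\Big(-\frac12\Big)^k\mu_k\le\frac34-\frac3{16}(1-\mu_1)\le\frac34-c_0\eta_v.
$$

The last inequality is the FKN theorem, with $c_0=3/(16C_0)$. The systematic coordinates of $D(U)$ are the bits of $U$. Therefore $\mathbb E\,\Delta_1(D(U))\le-c_0\eta n$.

Every product in the definition of $\Delta_2(z^\pi(U))$ involves two independent bits and has mean $9/16$. So $\mathbb E\,\Delta_2(z^\pi(U))=0$. Using (2), (4) and $\Delta_3\ge0$, we get

$$
-\epsilon\le-c_0\Lambda\eta+O(\epsilon+\eta).
$$

Fix $\Lambda$ large enough for Step 1 and for this inequality to imply $\eta=O(\epsilon)$. From now on, constants may depend on $\Lambda$. By (1), (2) and (4),

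$$
\Delta_2(z^\pi(U))-\Delta_3(z^\pi(U))\ge-O(\epsilon n)\quad\text{for all }U.\tag{5}
$$

*Step 3: The permutations nearly form an action.* Write $\rho\approx\rho'$ if two permutations differ at $O(\epsilon n)$ points. This relation is preserved by inversion and by products of bounded length.

Call $\omega'$ *faulty* if $\pi_{1,c_j}\pi_{2,b_j}^{-1}\omega'\ne\pi_{1,a_j}\omega'$ for some $j$. A sum $\sum_j2^j\theta_j$ with $\theta_j\in\{-1,0,1\}$ vanishes only if every $\theta_j$ does. So the column of $B$ indexed by a faulty point is nonzero. Every column sums to zero, so this column has a negative entry. Choose one negative entry in each faulty column.

Say that two chosen entries $(\omega_1,\omega_1')$ and $(\omega_2,\omega_2')$ *conflict* if $B(\omega_1,\omega_2')\ne0$ or $B(\omega_2,\omega_1')\ne0$. Each row and column of $B$ has at most $2t$ nonzero entries. Hence each chosen entry conflicts with at most $2t+4t^2$ others, and some conflict-free subset contains at least a fraction $1/(7t^2)$ of them.

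Let $U(1,\cdot)$ indicate the rows of this subset and $U(2,\cdot)$ its columns. By (1), $\Delta_2(z^\pi(U))$ is at most minus the size of the subset. By (5), there are only $O(\epsilon n)$ faulty points. Thus

$$
\pi_{1,ab}\approx\pi_{1,a}\pi_{2,b}\qquad\text{whenever }a,b,ab\in\mathcal W.\tag{6}
$$

Next, average (5) over uniform $U$. The term $\Delta_2$ has mean zero, so $\mathbb E\,\Delta_3(z^\pi(U))=O(\epsilon n)$. Explicitly,

$$
\frac12\big|\{\omega:\pi_{1,J}\omega\ne\bar\omega\}\big|+\frac14\sum_{(a,b)\in\mathcal D}|\operatorname{supp}\pi_{1,a}\cap\operatorname{supp}\pi_{2,b}|=O(\epsilon n).\tag{7}
$$

Let $\sigma$ be the admissible action with $\sigma(x)=\pi_{1,x}$ for every generator $x\ne J$. By (7), also $\sigma(J)\approx\pi_{1,J}$. Taking $a=e$ in (6) gives $\pi_{2,b}\approx\pi_{1,b}$. Taking $(a,b)=(x^{-1},x)$ then gives $\pi_{1,x^{-1}}\approx\pi_{1,x}^{-1}$ for every generator $x$. Induction on word length yields

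$$
\sigma(a)\approx\pi_{1,a}\approx\pi_{2,a}\qquad\text{for all }a\in\mathcal W.
$$

By (7), $\operatorname{viol}(\sigma)\le C_1\epsilon n$ for a computable positive integer $C_1$. If $\mathcal M$ does not halt, Claim 1 gives $\epsilon\ge\lambda/C_1$. Take $\delta=\min\{1,\lambda/C_1\}$. ∎

### C. From Codes to Secure Computation

*Proof of Theorem 1.* Take $V,V_0,\Delta,\delta$ from Theorem 2. Let $\Delta_{\max}\ge1$ be an integer bound on $|\Delta|$ for one letter. Choose a multiple $\kappa$ of $2^{|V|}$ with $\kappa\ge4(|V|+1)/\delta$, and put

$$
\gamma=\frac{\delta^2}{128\,\Delta_{\max}^2}.
$$

Since $\Delta(0)=0$, Fourier expansion gives $\Delta(u)=-2\sum_{\alpha\ne0}\widehat\Delta(\alpha)\,\alpha(u)$. Here $\alpha$ ranges over the linear forms on $\mathbb F_2^V$, and $\alpha(u)\in\{0,1\}$ is read as an integer.

The coefficients $-2\kappa\widehat\Delta(\alpha)$ are integers. List the forms with positive coefficients as $\beta_j$ and those with negative coefficients as $\alpha_j$, with the corresponding multiplicities. Pad the two lists with zero forms to a common length $m$. Then

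$$
\kappa\,\Delta(u)=\sum_{j=1}^m\beta_j(u)-\sum_{j=1}^m\alpha_j(u).\tag{8}
$$

Let $S,R\in\mathbb F_2^{[m]\times\{0,1\}}$ and $Z\in\mathbb F_2^V$ be independent and uniform. Define

$$
X=(S,R),\qquad Y=\big(Z,(R_{j,\beta_j(Z)})_{j\in[m]}\big),
$$

$$
F_2=F=(S_{j,\alpha_j(Z)})_{j\in[m]},\qquad G=Z_{V_0},\qquad h(X)=S.
$$

Each letter thus supplies $m$ oblivious transfers and asks for $m$ others. All the choice bits are linear forms in $Z$, but only four bits of $Z$ are sensitive.

*Part (a).* Let $z$ be the linear encoder from Theorem 2(a), let $N$ be its length, and let $z_i$ be its $i$th letter. By (8), for all $U$,

$$
\sum_{i,j}(-1)^{\alpha_j(z_i(U))}=\sum_{i,j}(-1)^{\beta_j(z_i(U))}.
$$

Distinct characters are linearly independent. Hence there is a bijection $(i,j)\mapsto(i',j')$ of $[N]\times[m]$ with $\alpha_j\circ z_i=\beta_{j'}\circ z_{i'}$. This is the character proof of the MacWilliams equivalence theorem [18].

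The users run the protocol of [14] along this bijection.

1. Bob sends $M_1=Z^N+z(G^N)$.
2. For each $(i,j)$, Alice computes
$$\theta_{ij}=\alpha_j(M_{1,i})+\beta_{j'}(M_{1,i'})=\alpha_j(Z_i)+\beta_{j'}(Z_{i'}).$$
Her message $M_2$ consists of the bits $S_{i,j,b}+R_{i',j',b+\theta_{ij}}$ for all $i,j$ and both $b\in\{0,1\}$.

For $b=\alpha_j(Z_i)$, the pad is $R_{i',j',\beta_{j'}(Z_{i'})}$, which Bob knows. So he recovers $F^N$. These entries of $M_2$, together with $M_1$, are functions of $(Y^N,F^N)$. The other entries are padded by distinct bits of $R^N$, which are jointly uniform given $(Y^N,S^N)$. Thus $\ell_B=0$.

Given $(G^N,X^N)$, the message $M_1$ is zero on the systematic coordinates and uniform on the others. Also, $M_2$ is a function of $(M_1,X^N)$. Thus $\ell_A=0$.

*Part (b).* Fix a protocol of blocklength $n$, and drop the superscript $n$. The next claim says that when Bob's input is changed, the new outputs he could decode must be paid for by new pad bits. It is related in spirit to the entropy bounds on oblivious transfer reductions in [19].

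**Claim 2.** *Let $Z'$ be jointly distributed with $(X,M,Z)$ in any way such that $(X,M,Z')$ and $(X,M,Z)$ have the same distribution. Then*

$$
\kappa\,\mathbb E\,\Delta(Z+Z')\ge-\big(n|V|+\ell_B+\ell_F\big).
$$

*Proof.* Obtain $Y',F'$ from $(X,Z')$ in the same way that $Y,F$ are obtained from $(X,Z)$. Then $H(F'|M,Y')=\ell_F$. Let $d_\alpha$ count the pairs $(i,j)$ with $\alpha_j(Z_i)\ne\alpha_j(Z_i')$, and define $d_\beta$ likewise.

Given $(Y,Z')$, at most $d_\beta$ bits of $Y'$ are undetermined. Given $(Z,Z',F,F')$, at most $nm-d_\alpha$ bits of $S$ are undetermined. Since $H(S|Y,F)=nm$,

$$
\begin{aligned}
nm-\ell_B&=H(S|M,Y,F)\\
&\le H(Z')+H(Y'|Y,Z')+H(F'|M,Y')+H(S|Z,Z',F,F')\\
&\le n|V|+\mathbb E\,d_\beta+\ell_F+nm-\mathbb E\,d_\alpha.
\end{aligned}
$$

By (8), $d_\beta-d_\alpha=\kappa\Delta(Z+Z')$. This proves the claim. ∎

Now suppose that $\ell_A+\ell_B+\ell_F\le\gamma n$. We construct an encoder of length $n$ with defect less than $\delta$.

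Let $\Theta=(X,M)$. The string $G$ is uniform on $4n$ bits and independent of $X$, so $I(\Theta;G)=\ell_A$.

We use Marton's inequality [20]. A distribution on $k$ bits, at divergence $D$ nats from uniform, can be coupled with the uniform distribution at expected Hamming distance at most $\sqrt{kD/2}$. Apply this to the law of $G$ given $\Theta=\theta$, and extend the coupling from $G$ to $Z$. This gives channels $K_\theta$ with two properties:

- On a uniform input $\xi$, the output of $K_\theta$ has the law of $Z$ given $\Theta=\theta$.
- Averaged over $\Theta$, the expected Hamming distance between $\xi$ and the $V_0$-coordinates of the output is at most $\sqrt{2n\ell_A}\le n\sqrt{2\gamma}$. This uses Jensen's inequality.

Draw $\Theta$. Then draw a table $\tilde z$ by sampling $\tilde z(\xi)\sim K_\Theta(\cdot|\xi)$ independently for every value of $\xi$. Overwriting the $V_0$-coordinates of each $\tilde z(\xi)$ by $\xi$ gives a random encoder $z$. Let $U=U(z)$ attain the maximum in Definition 1.

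Finally, draw $\xi$ uniformly and independently of $(\Theta,\tilde z)$. Then $\xi+U$ is also uniform and independent of $(\Theta,\tilde z)$. So both $(\Theta,\tilde z(\xi))$ and $(\Theta,\tilde z(\xi+U))$ have the law of $(\Theta,Z)$, and Claim 2 applies to this pair.

In expectation, overwriting affects at most $2n\sqrt{2\gamma}$ letters of $\tilde z(\xi)+\tilde z(\xi+U)$. Each affected letter changes $\Delta$ by at most $2\Delta_{\max}$. Therefore

$$
\mathbb E\operatorname{def}(z)\le\frac{|V|+\gamma}{\kappa}+4\Delta_{\max}\sqrt{2\gamma}\le\frac\delta4+\frac\delta2<\delta.\tag{9}
$$

By Theorem 2(b), $\mathcal M$ must halt. This proves part (b). ∎

*Proof of Corollary 1.* If $\mathcal M$ halts, repeat the perfect protocol and let Alice reveal the boundedly many leftover letters. This is asymptotically secure with two messages. If $\mathcal M$ does not halt, then $L_U\ge\gamma$, because $P_e\to0$ implies $\ell_F=o(n)$. The non-halting machines are not recursively enumerable, which gives (i).

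For (ii), group $k>2c/\gamma$ letters into one. The new tuple has $L_U=0$ if $\mathcal M$ halts and $L_U>2c$ otherwise.

For (iii), note that (9) was derived without any assumption on $\mathcal M$. A perfect protocol of blocklength $n$ thus yields an encoder of length $n$ with defect below $\delta$. Given a computable bound on $n$, we could decide halting by computing the defects of finitely many encoders. ∎

**Remark 2.** The proof of Theorem 1(b) does not use the fact that $M$ comes from a protocol. The bound holds even if $M$ is broadcast by a helper who sees both inputs.

### D. Independent Inputs

For a fixed number of messages, the gain from blocks is entirely due to correlation between the inputs.

**Theorem 3.** *Let $X$ and $Y$ be independent, and let $r<\infty$. A tuple is asymptotically securely computable with $r$ messages if and only if it is perfectly securely computable at blocklength one with $r$ messages.*

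*Proof.* The 'if' part follows by repetition. For the 'only if' part, the letters are i.i.d., so

$$
\ell_A+\ell_B\ge\sum_{i=1}^n\big[I(M;G_i|X_i,F_{1i})+I(M;H_i|Y_i,F_{2i})\big].
$$

Choose the index with the smallest summand. By independence, each user can generate his or her other letters from private randomness. This gives one-letter protocols with $r$ messages along which

$$
\Phi=H(F_1|M,X)+H(F_2|M,Y)+I(M;G|X,F_1)+I(M;H|Y,F_2)
$$

tends to zero.

Up to an additive constant, $\Phi$ is the expectation of a continuous function of the posterior $p_{XY|M}$. Apply Carathéodory's theorem at each node of the protocol tree, preserving the speaker's posterior and this expectation. Each message then takes at most $|\mathcal X|+|\mathcal Y|$ values, and $\Phi$ is unchanged. Such protocols form a compact set on which $\Phi$ is continuous. So one of them has $\Phi=0$. ∎

## III. Privacy Against an Eavesdropper

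Now the users trust each other, and the values $G_{0i}=g_0(X_i,Y_i)$ must be hidden from an observer of the transcript. The leakage is

$$
\ell_E=I(M;G_0^n).
$$

Define secure computability of $(p_{XY},f_1,f_2,g_0)$, and the minimum leakage rate $L_E$, as in Section II with $\ell_E$ in place of $\ell_A+\ell_B$. This is the model of [1, Sec. III] and the two-terminal case of [6]. Theorem 3 holds here with the same proof.

In our construction, hiding Alice's table $S$ from the eavesdropper uses up all the mutual information of the source. This forces the users to keep their secrets from each other as well.

**Theorem 4.** *Take the tuple and the number $\gamma$ constructed for Theorem 1, and let $g_0=(g,h)$.*

*(a) If $\mathcal M$ halts, then at some blocklength a two-message protocol has $P_e=\ell_E=0$.*

*(b) Otherwise, every protocol satisfies $\ell_E+2\ell_F\ge\gamma n$.*

*Hence all three parts of Corollary 1, and Remark 1, also hold for privacy against an eavesdropper, with $L_E$ in place of $L_U$.*

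*Proof.* For (a), use the protocol of Theorem 1(a). Every bit of $R^N$ pads exactly one bit of $M_2$, so $M_2$ is uniform given $(S^N,Z^N)$. The message $M_1$ is a function of $Z^N$ and is independent of $(S^N,G^N)$. So $\ell_E=0$.

For (b), drop the superscript $n$. If Alice sends $M_k$ after the messages $M_{<k}$, then

$$
I(X;Y|M_{<k})=I(X,M_k;Y|M_{<k})\ge I(X;Y|M_{\le k}).
$$

The same inequality holds for Bob's messages. This gives the standard bound

$$
I(X;Y|M)\le I(X;Y).\tag{10}
$$

For our source, the right side is $nm$. Since $S$ is part of $X$ and $G$ is part of $Y$,

$$
\begin{aligned}
nm&\ge I(S;Y|M)+I(X;G|M,S)\\
&=H(S,G|M)-H(S|M,Y)-H(G|M,X)\\
&\ge(2nm+4n-\ell_E)-(nm-\ell_B+\ell_F)-(4n-\ell_A).
\end{aligned}
$$

The last line uses $H(S|M,Y)\le H(F|M,Y)+H(S|M,Y,F)$. Rearranging gives

$$
\ell_A+\ell_B\le\ell_E+\ell_F.\tag{11}
$$

Part (b) now follows from Theorem 1(b). Inequality (11) holds whether or not $\mathcal M$ halts, so the proof of Corollary 1 carries over. ∎

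**Remark 3.** The difficulty is not confined to the boundary of the feasible set. Publishing a preshared key increases the leakage by at most the key's length. So, after grouping $k$ letters, the non-halting instances remain infeasible even with an additional secret key of any rate below $k\gamma$. The halting instances need no key.

**Remark 4.** Both problems remain undecidable when the users compute the same function, provided at least three messages are allowed. Add an independent uniform pad $P\in\mathbb F_2^m$ to Bob's input, and let both outputs be $F+P$. In the halting case, Bob announces this value in a third message. Conversely, a protocol for the new tuple is a protocol for the old one, with $P^n$ as private randomness. None of $\ell_A,\ell_B,\ell_E,\ell_F$ increases under this reinterpretation.

In Theorem 4, Alice knows all but four bits of each letter of the secret. If she knows or computes all of it, there is a formula.

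**Theorem 5.** *If $H(G_0|X,F_1)=0$, then for every $f_2$,*

$$
L_E=\max\{0,\ I(G_0;Y,F_2)-I(X;Y)\}.
$$

The corresponding feasibility threshold was found in [6, Corollary 4] when $f_1=g_0$ and $f_2$ is a function of $g_0$. Achievability is a special case of [7], and we add the converse for general $f_2$.

*Proof.* Suppose that $P_e\to0$. By Fano's inequality, $H(F_2^n|M,Y^n)$ and $H(G_0^n|M,X^n)$ are $o(n)$. Using (10),

$$
\begin{aligned}
nI(G_0;Y,F_2)&\le I(G_0^n;M)+I(G_0^n;Y^n|M)+o(n)\\
&\le\ell_E+I(X^n;Y^n|M)+o(n)\\
&\le\ell_E+nI(X;Y)+o(n).
\end{aligned}
$$

For achievability, we use [7, Theorem 2] with no side information and no rate limits. It states the following. Suppose a one-letter protocol with messages $U_1,\dots,U_r$ computes $f_1,f_2$ without error, and that for all $k\le r$,

$$
I(U_1,\dots,U_k;G_0)+I(X;Y|U_1,\dots,U_k)<R_0+I(X;Y).
$$

Then a preshared key of rate $R_0$ permits block computation with vanishing error and leakage.

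Let Bob send $U_1=Y$ and let Alice reply with $U_2=F_2$. The condition holds for every $R_0>\max\{0,I(G_0;Y,F_2)-I(X;Y)\}$. Without a preshared key, Bob generates one and publishes it. This adds at most $R_0$ to the leakage rate. ∎

**Remark 5.** The alphabets in Theorems 1 and 4 grow with $\mathcal M$. We do not settle decidability on fixed alphabets, or for a single message in the presence of an eavesdropper.

## Appendix

*Proof of Claim 1.* Let $K$ be a finite subset of a finitely generated free group, and let $\mathcal P$ be a family of subsets of $K$. Under an action $\sigma$, the *pattern* of a point $\omega$ is $\{a\in K:\sigma(a)\omega=\omega\}$. The point is *good* if its pattern lies in $\mathcal P$.

We use the following consequence of [12, Theorems 7.3 and 7.4] and [13]; see also [11, Proposition 2].

> From $\mathcal M$ one can compute generators, $K$, $\mathcal P$ and a rational $\lambda>0$ such that the following holds. If $\mathcal M$ halts, some action on a nonempty finite set has only good points. Otherwise, in every action on a nonempty finite set, at least a fraction $\lambda$ of the points are not good.

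The cited results concern a *subgroup test*. Such a test picks a uniform point and one of finitely many challenges, and accepts according to which words of the challenge fix the point. In the halting case, some finite action is always accepted. Otherwise, every finite action is rejected with probability at least a computable $\lambda>0$. To obtain the form above, let $K$ contain all the words used, and let $\mathcal P$ consist of the patterns that pass every challenge of positive probability.

Add a generator $J$, and a generator $\tau_{P,c}$ for each $P\in\mathcal P$ and each colour $c\in[2|K|+1]$. Let $\rho=J^{-1}\prod_{P,c}\tau_{P,c}$, with the product taken in a fixed order. Let $\mathcal D$ consist of the following pairs:

- $(\rho,\rho)$;
- $(\tau_{P,c},\,a)$ for $a\in P$;
- $(\tau_{P,c},\,a\tau_{P,c}a^{-1})$ for $a\in K\setminus P$.

Suppose that $\mathcal M$ halts, and take an action on $[N]$ with only good points. For $a\in K$, join $i$ to $\sigma(a)i$ whenever these points differ. This graph has degree at most $2|K|$, so it has a proper colouring with $2|K|+1$ colours.

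Let the old generators act on the first coordinate of $\Omega_N$, and let $J$ flip the second coordinate. Let $\tau_{P,c}$ flip the second coordinate exactly over the points with pattern $P$ and colour $c$. Then $\rho$ acts trivially. A word $a\in P$ fixes the support of $\tau_{P,c}$ pointwise. A word $a\in K\setminus P$ moves that support to points of other colours. Since

$$
\operatorname{supp}\sigma(a\tau a^{-1})=\sigma(a)\operatorname{supp}\sigma(\tau),
$$

we have $\operatorname{viol}(\sigma)=0$.

Conversely, take any admissible action on $\Omega_n$, and a point $\omega$ that lies in none of the intersections counted by $\operatorname{viol}$. Then $\rho$ fixes $\omega$ while $J$ moves it, so some $\tau_{P,c}$ moves $\omega$. By the pairs of the second kind, every $a\in P$ fixes $\omega$. If some $a\in K\setminus P$ fixed $\omega$, then $a\tau_{P,c}a^{-1}$ would move $\omega$, which the pairs of the third kind exclude.

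So $\omega$ has pattern $P$ and is good. If $\mathcal M$ does not halt, at least $2\lambda n$ points are not good, and hence $\operatorname{viol}(\sigma)\ge2\lambda n$. ∎
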